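\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uhat}{\widehat{u}}
\newcommand{\pbar}{\overline{p}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Excess Demand Bracketing: Resolving How Much Supply\\ Walrasian Prices Need to Generalize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when Walrasian prices computed for one random market can be reused in another market drawn from the same distribution. Hsu, Morgenstern, Rogers, Roth and Vohra showed that a good is over-demanded by at most an $\eps$ fraction once its supply is of order $m\eps^{-2}$, up to logarithms, where $m$ is the number of goods. We show that for gross substitutes buyers who each want at most $d$ goods, a supply of $O(d\eps^{-2}\log(1/\delta))$ suffices with probability $1-\delta$. The bound covers every Walrasian price vector and does not depend on the number of goods, the number of buyers, or the range of the values. A matching lower bound determines the required supply up to a constant factor. For unit-demand buyers we also control under-demand, and deduce that static prices learned from one sample market achieve near-optimal welfare with supplies logarithmic in $m$. The proofs adapt the residual bracketing technique, recently introduced by Zurek and Chen for Markov decision processes, to market equilibrium.
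\end{abstract}

\section{Introduction}

Walrasian prices balance supply and demand for the buyers from whom they were computed, but they are usually posted to other buyers. Hsu et al.\ \cite{hsu} formalized the resulting question. Two markets of $n$ buyers are drawn from one unknown distribution, and the equilibrium prices of the first are used in the second. How many copies of a good are needed for its new demand to be at most $1+\eps$ times its supply? They proved that about $m/\eps^2$ copies suffice, where $m$ is the number of different goods. Analyses of learned dual prices in online allocation have the same linear dependence \cite{dh,fhkms,awy}. These guarantees say nothing about a market with more kinds of goods than copies of each. To our knowledge it has remained open whether the dependence on $m$ is real, even when each buyer wants a single good.

Our first contribution answers this question for gross substitutes, the standard class of valuations for which Walrasian prices exist. If each buyer wants at most $d$ goods, the required supply is
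\[
\Theta\big(d\,\eps^{-2}\log(1/\delta)\big)
\]
in the worst case, where $\delta$ is the failure probability. The number of goods enters only through a union bound if all goods are to be controlled at once. For bounded $d$ this improves the dependence on $m$ from linear to logarithmic. The upper bound also applies to budget pacing in first-price auctions.

Our second contribution is a two-sided guarantee for unit-demand buyers at the largest Walrasian prices. As a consequence, static anonymous prices learned from one sample market obtain a $1-O(\eps)$ fraction of the optimal welfare, in any arrival order, with $O(\eps^{-2}\log(m/\eps))$ copies of each good.

Our third contribution is the method. Earlier proofs control demand uniformly over all price vectors, and so pay for their dimension. Zurek and Chen \cite{zc} removed a covering argument from the analysis of empirical Markov decision processes (MDPs). They freeze one coordinate of the fixed point, observe that the remaining equation has a monotone scalar residual, and bracket its root. We show that market equilibria have the same structure, with excess supply as the residual. The independence that drives their argument is absent in a market, and we replace it by symmetry.

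\section{Notation and Problem Setup}

We write $[m]=\{1,\dots,m\}$, $\one$ for the all-one vector, $e_g$ for a standard basis vector, and $\ind$ for an indicator. Inequalities between vectors, the maximum $\vee$ and the minimum $\wedge$ are coordinatewise.

\paragraph{Valuations.}
There are $m$ goods, and good $g$ has supply $s_g>0$. A valuation is a nondecreasing function $v:2^{[m]}\to\R$ with $v(\emptyset)=0$. At prices $p\ge0$, a bundle $S$ is demanded if it maximizes $v(S)-\sum_{g\in S}p_g$. The valuation satisfies \emph{gross substitutes} \cite{kc} if, whenever $S$ is demanded at $p$ and $q\ge p$, some bundle demanded at $q$ contains every $g\in S$ with $q_g=p_g$. It has \emph{bundle size at most $d$} if $v(S)=\max\{v(T):T\subseteq S,\ |T|\le d\}$ for all $S$. Such a buyer may still be interested in every good.

\paragraph{Buyers.}
We describe a buyer by her indirect utility.

\begin{definition}\label{def:buyer}
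A \emph{$d$-bounded substitutes buyer} is a convex nonincreasing function $U:\R^m\to[0,\infty)$ such that, for all $p,q\in\R^m$ and $\alpha\ge0$,
\begin{align}
U(p-\alpha\one)&\le U(p)+d\alpha,\label{eq:bounded}\\
U\big((p-\alpha\one)\vee q\big)+U\big(p\wedge(q+\alpha\one)\big)&\le U(p)+U(q).\label{eq:subs}
\end{align}
Her \emph{demand} for good $g$ is
\[
x_g(U,p):=\lim_{\eta\downarrow0}\frac{U(p)-U(p+\eta e_g)}{\eta}\in[0,d].
\]
\end{definition}

A gross substitutes valuation of bundle size at most $d$ gives such a buyer through
\begin{equation}\label{eq:indirect}
U(p)=\max_{|S|\le d}\Big(v(S)-\sum_{g\in S}p_g\Big);
\end{equation}
see Lemma \ref{lem:dca}. For $p\ge0$, $x_g(U,p)$ is then the indicator that $g$ lies in every demanded bundle. This is the usual demand when the demanded bundle is unique. Over-demand caused by tie-breaking is a separate issue, also studied in \cite{hsu}, and we do not count it.

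\paragraph{Walrasian Prices.}
For a finite family of buyers $Z=(U_i)$, the \emph{Walrasian price vectors} are the minimizers over $p\ge0$ of
\[
\Gamma_Z(p):=\sum_{i\in Z}U_i(p)+\sum_{g}s_gp_g .
\]
For gross substitutes valuations and integer supplies, these are exactly the equilibrium prices: each buyer can be given a demanded bundle so that no supply is exceeded and every good with a positive price is sold out (Lemma \ref{lem:dca}).

\subsection{Sampling Model}
The sample market $X=(U_1,\dots,U_n)$ consists of independent draws from an arbitrary distribution over $d$-bounded substitutes buyers. For an independent draw $U$, let
\[
D_g(p):=\E\,x_g(U,p).
\]
Thus $nD_g(p)$ is the expected demand for $g$ in a fresh market of $n$ buyers. When $p$ is computed from $X$, this is a random variable determined by $X$.

\section{Related Work}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
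\begin{tabular}{llll}
\toprule
Buyers & Supply & Prices & Reference\\
\midrule
Matroid-based, generic & $\widetilde O(m/\eps^2)$ & Smallest & \cite{hsu}\\
Assignment and packing LPs & $\widetilde O(m/\eps^2)$ & Optimal duals & \cite{dh,fhkms,awy}\\
\textbf{Gross substitutes} & $O(d\log(1/\delta)/\eps^2)$ & All & \textbf{Theorem \ref{thm:main}}\\
\textbf{Unit demand, two-sided} & $O(\log(1/\delta)/\eps^2)$ & Largest & \textbf{Theorem \ref{thm:unit}}\\
\midrule
\textbf{Lower bound} & $\Omega(d\log(1/\delta)/\eps^2)$ & All & \textbf{Theorem \ref{thm:lower}}\\
\bottomrule
\end{tabular}
\caption{\textbf{Supply of one good needed for relative error $\eps$ in its demand.} Supplies are measured in the sample market, and $\widetilde O$ hides logarithmic factors.}
\label{tab}
\end{table}

\paragraph{Generalization of Prices.}
Table \ref{tab} compares the available bounds. The closest work is \cite{hsu}, which bounds the VC dimension of the demand for a good as the prices vary. That argument gives two-sided uniform convergence for arbitrary valuations, whereas ours needs substitutes and applies only at equilibrium prices. The same paper proves a welfare guarantee that depends polynomially on $m$ and on the range of the values. For first-price pacing equilibria \cite{fppe}, Liao and Kroer \cite{lk} develop statistical inference with a fixed number of advertisers.

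\paragraph{Online Allocation.}
Learning dual prices from a sample is a classical approach to online allocation \cite{dh,fhkms,awy,mr}, and these analyses require supplies at least linear in $m$. Logarithmic supplies are known to suffice in random-order models if one solves a new program or changes the prices at every arrival \cite{krtv,ad}. Changing prices also give single-sample guarantees for non-identical buyers with polylogarithmic supplies \cite{gsw}. Those results cover more general allocation problems than Corollary \ref{cor:welfare}, but they do not use a fixed price vector.

\paragraph{Techniques.}
Absorbing MDPs are due to Agarwal, Kakade and Yang \cite{aky}, and residual bracketing to Zurek and Chen \cite{zc}. Our comparisons of prices are standard lattice arguments \cite{topkis,gs,murota}. Computing the moments of an out-of-sample probability by adding exchangeable points comes from scenario optimization \cite{cg}. There the solution is determined by a few sample points, while equilibrium prices can depend on all of them. With one good, Theorem \ref{thm:unit} reduces to the classical law of order statistics \cite{wilks}. The first-moment case of its proof is the symmetry behind replica--surrogate matching \cite{hkm}.

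\section{Main Results}

\subsection{Gross Substitutes Markets}

\begin{theorem}\label{thm:main}
Fix a good $j$ and $\delta\in(0,1)$, and let $\ell=\log(e/\delta)$. With probability at least $1-\delta$, every Walrasian price vector $p$ of $X$ satisfies
\[
nD_j(p)\le s_j+3\sqrt{s_jd\ell}+4d\ell .
\]
In particular, if $\eps\in(0,1]$ and $s_j\ge16d\ell/\eps^2$, then $nD_j(p)\le(1+\eps)s_j$ on this event.
\end{theorem}

The bound has the form that Bernstein's inequality gives at a single fixed price vector, although all $m$ prices were fitted to the sample. Nothing is assumed about the other supplies. Realized demand obeys the same bound up to constants. Indeed, if $s_j\ge16d\ell/\eps^2$ and $nD_j(p)\le(1+\eps)s_j$, then by Lemma \ref{lem:chernoff} the demand of $n$ fresh buyers exceeds $(1+2\eps)s_j$ with probability at most $\exp(-\eps^2s_j/(6d))\le\delta$.

Definition \ref{def:buyer} also covers budget pacing. Suppose $m$ advertisers have budgets $s_g$, and $n$ auctions have i.i.d.\ value vectors $v_i\in[0,1]^m$. Advertiser $g$ bids $\beta_gv_{ig}$, and the winner pays her bid. The equilibrium multipliers minimize $\sum_i\max_g\beta_gv_{ig}-\sum_gs_g\log\beta_g$ over $(0,1]^m$ \cite{fppe}.

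\begin{corollary}\label{cor:pacing}
Fix an advertiser $j$, and apply the equilibrium multipliers of the sample to $n$ fresh auctions. With probability at least $1-\delta$, the expected payment of $j$ in auctions where she is the unique highest bidder is at most $s_j+3\sqrt{s_j\ell}+4\ell$, for any number of advertisers.
\end{corollary}

\subsection{Unit-Demand Markets}

A unit-demand buyer has a value vector $v\in\R^m$ and $U(p)=\max\{0,\max_g(v_g-p_g)\}$, so $d=1$. We call her distribution \emph{tie-free} if each $v_g$ and each $v_g-v_h$ with $g\ne h$ has no atoms.

\begin{theorem}\label{thm:unit}
Suppose the buyers are unit-demand and tie-free, and the supplies are integers. Let $\pbar$ be the largest Walrasian price vector of $X$. For each good $j$ with $s_j\le n$ there is a random variable $F_j\sim\mathrm{Beta}(s_j,n+1-s_j)$ such that
\[
D_j(\pbar)\le F_j,\qquad\text{with equality whenever }\pbar_j>0 .
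\]
Consequently, for any good $j$ and $\eps\in(0,1]$, with probability at least $1-2e^{-\eps^2s_j/4}$,
\begin{equation}\label{eq:twosided}
(1-\eps)s_j\,\ind(\pbar_j>0)\le nD_j(\pbar)\le(1+\eps)s_j .
\end{equation}
\end{theorem}

Control from both sides yields a welfare guarantee. Suppose a seller has $c_g$ copies of good $g$ and posts fixed prices. Then $n$ fresh buyers arrive, in an order that may depend on their values, and each takes her best remaining option. Let $\OPT$ be the maximum total value of a feasible allocation to these buyers.

\begin{corollary}\label{cor:welfare}
Suppose the buyers are unit-demand and tie-free. Let $\eps\in(0,1/6]$ and $c_g\ge8\eps^{-2}\log(2m/\eps)$ for all $g$. Post the largest Walrasian prices of $X$ for the supplies $s_g=\lceil(1-3\eps)c_g\rceil$. Then the expected welfare is at least $(1-6\eps)\E\,\OPT$.
\end{corollary}

\subsection{Supply Lower Bounds}

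\begin{theorem}\label{thm:lower}
Let $d,s\ge1$ be integers and $\eps\in(0,1]$. There exist $m$, $n$, integer supplies that are all at least $s$, a good $j$ with $s_j=s$, and a distribution over gross substitutes valuations of bundle size at most $d$, such that
\[
\P\Big(nD_j(p)>(1+\eps)s\text{ for every Walrasian price vector $p$ of $X$}\Big)\ge\exp\Big(-18-\frac{320\eps^2s}{d}\Big).
\]
\end{theorem}

For $\delta\le e^{-36}$, a failure probability of $\delta$ therefore requires $s\ge d\log(1/\delta)/(640\eps^2)$, whichever equilibrium is selected. Together with Theorem \ref{thm:main}, this determines the required supply as a function of $d$, $\eps$ and $\delta$ up to a constant factor.

The instances in Theorem \ref{thm:lower} have $m$ much larger than $d$. The next result shows that a linear dependence on $m$ returns if either of our assumptions is dropped.

\begin{proposition}\label{prop:needed}
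\begin{enumerate}
\item For infinitely many $m$ there is a distribution over gross substitutes valuations, of unrestricted bundle size, and a market in which every Walrasian price vector has $nD_j(p)\ge(m-1)/16$, whatever the integer $s_j\ge1$.
\item Without gross substitutes, there are markets with bundle size $2$, $m=n+1$ and $s_j=\lceil0.65n\rceil$ in which, with probability tending to one as $n\to\infty$, some equilibrium has $nD_j(p)\ge1.1s_j$.
\end{enumerate}
\end{proposition}

\section{Proof Ideas}

\subsection{Freezing One Price}
The argument of \cite{zc} makes one state of an empirical MDP absorbing, with a prescribed value $u$, and solves all the other Bellman equations. The omitted equation has a residual that is monotone in $u$. Its root is placed between two endpoints at which the true residual equals $\pm B$, for a suitable radius $B$. The endpoints do not depend on the samples in the transition row under study, so concentration can be applied there.

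We freeze the price of good $j$ at $u$, give it unlimited supply, and let the other prices clear their markets. Call the resulting price vector $\pi_X(u)$. The omitted equation is market clearing for $j$, and its residual $\phi_X(u)$ is the excess supply of $j$. When $u$ rises, no other price rises by more. So the demand of \emph{every possible buyer} for $j$ is monotone along the curve $u\mapsto\pi_X(u)$. A lower endpoint for the root therefore bounds the demand of buyers who were never sampled.

\subsection{Excess Demand Bracketing}
In an MDP, the samples of one row enter one equation. A buyer can enter the equations of all goods, so freezing $p_j$ does not make the curve independent of any fixed part of the sample.

We therefore pool $X$ with $k$ fresh buyers into a market $Z$. Adding them can move all prices by a large amount. However, it lowers the \emph{residual} by at most $kd$, and at a given $u$ it can only increase each buyer's demand for $j$. The root of $\phi_X$ is thus bounded below by the point at which $\phi_Z$ reaches $-kd$. This endpoint is a symmetric function of $Z$, so it carries no information about which $k$ buyers are fresh. Total demand there is at most $s_j+kd$. Averaging over the choice of fresh buyers bounds the $k$th moment of $nD_j$ by $(s_j+kd)^k$, and optimizing $k$ gives Theorem \ref{thm:main}.

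\subsection{The Role of the Bundle Size}
A buyer who takes $d$ goods can displace $d$ others. Our hard instance has many small groups of buyers. On the rare occasion that a group is one buyer too large, about $d$ of its members are pushed to good $j$ together. The sample demand for $j$ then consists of about $s/d$ independent events, and its relative error is of order $\sqrt{d/s}$.

\section{Absorbing Markets}

This section is deterministic. From now on we fix $j$ and abbreviate $s=s_j$ and $x=x_j$.

\begin{lemma}\label{lem:demand}
Suppose $\alpha:=q_j-p_j\ge0$ and $q\le p+\alpha\one$. Then $x(U,q)\le x(U,p)$ for every buyer $U$.
\end{lemma}
\begin{proof}
For $\eta>0$ we have $(q+\eta e_j-\alpha\one)\vee p=p+\eta e_j$ and $(q+\eta e_j)\wedge(p+\alpha\one)=q$. Applying \eqref{eq:subs} to the pair $q+\eta e_j$, $p$ gives
\[
U(q)-U(q+\eta e_j)\le U(p)-U(p+\eta e_j).
\]
Divide by $\eta$ and let $\eta\downarrow0$.
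\end{proof}

\begin{definition}\label{def:absorbing}
For $u\in\R$ let $\Pi(u)=\{p\in\R^m:p_j=u,\ p_g\ge0\text{ for }g\ne j\}$. For a finite family of buyers $Z$, define
\[
L_Z(p):=\sum_{i\in Z}U_i(p)+\sum_{g\ne j}s_gp_g,\qquad W_Z(u):=\min_{p\in\Pi(u)}L_Z(p).
\]
The \emph{absorbing price vector} $\pi_Z(u)$ is the largest minimizer. The \emph{residual} is
\[
\phi_Z(u):=s+W_Z'(u),
\]
where $W_Z'$ is the right derivative.
\end{definition}

These objects are well defined. The function $L_Z$ is continuous, and it is coercive on $\Pi(u)$ because $U_i\ge0$ and $s_g>0$. Its minimizers thus form a nonempty compact set. By \eqref{eq:subs} with $\alpha=0$ this set is closed under $\vee$, so it has a largest element. The same reasoning gives a largest Walrasian price vector.

The function $W_Z$ is convex, nonincreasing and nonnegative. Hence $\phi_Z$ is nondecreasing and right-continuous, and it tends to $s>0$ as $u\to\infty$.

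\begin{lemma}\label{lem:absorbing}
Let $u\in\R$ and $\alpha\ge0$, and let $Z'$ be obtained from $Z$ by adding $k$ buyers. Then:
\begin{enumerate}
\item $\pi_Z(u+\alpha)\le\pi_Z(u)+\alpha\one$.
\item $\pi_Z(u)\le\pi_{Z'}(u)$.
\item $\phi_{Z'}(u)\ge\phi_Z(u)-kd$.
\item $\sum_{i\in Z}x(U_i,\pi_Z(u))\le s-\phi_Z(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $p\in\Pi(u+\alpha)$ and $q\in\Pi(u)$, put $a=(p-\alpha\one)\vee q$ and $b=p\wedge(q+\alpha\one)$. Then $a\in\Pi(u)$, $b\in\Pi(u+\alpha)$ and $a+b=p+q$. So \eqref{eq:subs} gives
\begin{equation}\label{eq:exchange}
L_Z(a)+L_Z(b)\le L_Z(p)+L_Z(q).
\end{equation}

For part 1, take $p=\pi_Z(u+\alpha)$ and $q=\pi_Z(u)$. Since $L_Z(b)\ge L_Z(p)$, we get $L_Z(a)\le L_Z(q)$. Thus $a$ is a minimizer on $\Pi(u)$, and so $p-\alpha\one\le a\le q$.

For part 2, take $\alpha=0$, $p=\pi_Z(u)$ and $q=\pi_{Z'}(u)$. Again $L_Z(a)\le L_Z(q)$. The added utilities are nonincreasing and $a\ge q$, so $L_{Z'}(a)\le L_{Z'}(q)$. Hence $p\le a\le q$.

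For part 3, take $\alpha>0$, $p=\pi_{Z'}(u+\alpha)$ and $q=\pi_Z(u)$. Each added buyer has $U(a)\le U(p-\alpha\one)\le U(p)+d\alpha$ by \eqref{eq:bounded}. Adding these inequalities to \eqref{eq:exchange},
\[
W_{Z'}(u)+W_Z(u+\alpha)\le L_{Z'}(a)+L_Z(b)\le W_{Z'}(u+\alpha)+W_Z(u)+kd\alpha .
\]
Rearrange, divide by $\alpha$, and let $\alpha\downarrow0$.

For part 4, we have $W_Z(u+\eta)\le L_Z(\pi_Z(u)+\eta e_j)$ for $\eta\ge0$, with equality at $\eta=0$. Comparing right derivatives gives $W_Z'(u)\le-\sum_{i\in Z}x(U_i,\pi_Z(u))$.
\end{proof}

For $B\ge0$ define the endpoint
\[
u_B(Z):=\min\{u\ge0:\phi_Z(u)\ge-B\}.
\]
The minimum exists by the properties of $\phi_Z$ noted above. The next lemma reduces all equilibria to one point on the absorbing curve.

\begin{lemma}\label{lem:root}
For every Walrasian price vector $p$ of $Z$ and every buyer $U$,
\[
x(U,p)\le x\big(U,\pi_Z(u_0(Z))\big).
\]
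\end{lemma}
\begin{proof}
We have $\Gamma_Z(p)=L_Z(p)+sp_j$. So $p$ minimizes $L_Z$ on $\Pi(p_j)$, and $p_j$ minimizes $W_Z(u)+su$ over $u\ge0$. The second fact gives $\phi_Z(p_j)\ge0$, hence $\alpha:=p_j-u_0(Z)\ge0$. The first fact and Lemma \ref{lem:absorbing}(1) give $p\le\pi_Z(p_j)\le\pi_Z(u_0(Z))+\alpha\one$. Now apply Lemma \ref{lem:demand}.
\end{proof}

\section{Concentration Inequalities}

Let $\uhat=u_0(X)$ and $F=D_j(\pi_X(\uhat))$. By Lemma \ref{lem:root}, $D_j(p)\le F$ for every Walrasian price vector $p$ of $X$.

\begin{lemma}[Bracketing]\label{lem:bracket}
Let $Z$ be obtained from $X$ by adding $k$ buyers, and let $p^Z=\pi_Z(u_{kd}(Z))$. Then $x(U,\pi_X(\uhat))\le x(U,p^Z)$ for every buyer $U$, and
\[
\sum_{i\in Z}x(U_i,p^Z)\le s+kd .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:absorbing}(3), $\phi_Z(\uhat)\ge\phi_X(\uhat)-kd\ge-kd$. Hence $\alpha:=\uhat-u_{kd}(Z)\ge0$. Parts 2 and 1 of that lemma give
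\[
\pi_X(\uhat)\le\pi_Z(\uhat)\le p^Z+\alpha\one ,
\]
so the first claim follows from Lemma \ref{lem:demand}. The second follows from part 4 and $\phi_Z(u_{kd}(Z))\ge-kd$.
\end{proof}

\begin{lemma}\label{lem:moments}
For every integer $k\ge1$,
\[
\E F^k\le\Big(\frac{s+kd}{n+k}\Big)^k .
\]
\end{lemma}
\begin{proof}
Let $U_{n+1},\dots,U_{n+k}$ be further independent draws, let $Z=(U_1,\dots,U_{n+k})$, and set $\xi_i=x(U_i,p^Z)$. Conditioning on $X$ and then using Lemma \ref{lem:bracket},
\[
\E F^k=\E\prod_{i=n+1}^{n+k}x(U_i,\pi_X(\uhat))\le\E\prod_{i=n+1}^{n+k}\xi_i .
\]
The vector $p^Z$ is unchanged when the buyers of $Z$ are permuted, so $(\xi_1,\dots,\xi_{n+k})$ is exchangeable. The last expectation therefore equals
\[
\E\bigg[\binom{n+k}{k}^{-1}\sum_{|I|=k}\ \prod_{i\in I}\xi_i\bigg]\le\E\bigg(\frac1{n+k}\sum_{i=1}^{n+k}\xi_i\bigg)^k ,
\]
where we used Maclaurin's inequality for nonnegative numbers. Finally $\sum_i\xi_i\le s+kd$ by Lemma \ref{lem:bracket}.
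\end{proof}

\section{Proofs of Main Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k=\lceil\max\{\ell,\sqrt{s\ell/d}\}\rceil$. By Lemma \ref{lem:moments} and Markov's inequality, $nF\le(s+kd)e^{\ell/k}$ except with probability $e^{-\ell}\le\delta$. Since $e^z\le1+2z$ on $[0,1]$,
\[
(s+kd)e^{\ell/k}\le s+kd+\frac{2s\ell}{k}+2d\ell .
\]
As $\ell\ge1$, we have $kd\le\sqrt{sd\ell}+2d\ell$. Also $2s\ell/k\le2\sqrt{sd\ell}$. Hence $nF\le s+3\sqrt{sd\ell}+4d\ell$, and $D_j(p)\le F$ for all Walrasian $p$. If $s\ge16d\ell/\eps^2$, the two error terms are at most $3\eps s/4$ and $\eps s/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pacing}]
Treat advertisers as goods and auctions as buyers, and write $\beta_g=e^{-p_g}$. Let $\psi(z)=e^z$ for $z\le0$ and $\psi(z)=1+z$ for $z>0$. To an auction with values $v\ne0$ associate
\[
U(p)=\psi(f(p)),\qquad f(p)=\max_{g:v_g>0}(\log v_g-p_g),
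\]
and let $U=0$ if $v=0$. Since $\psi$ is positive, increasing, convex and $1$-Lipschitz, $U$ is convex, nonincreasing and nonnegative, and it satisfies \eqref{eq:bounded} with $d=1$.

To check \eqref{eq:subs}, observe that
\[
f((p-\alpha\one)\vee q)\le\min\{f(p)+\alpha,f(q)\},\qquad f(p\wedge(q+\alpha\one))=\max\{f(p),f(q)-\alpha\}.
\]
The two right-hand sides lie between $f(p)$ and $f(q)$ and sum to $f(p)+f(q)$. So \eqref{eq:subs} follows because $\psi$ is increasing and convex.

For $p\ge0$ we have $U(p)=\max_g\beta_gv_g$, so the equilibrium multipliers correspond to minimizers of $\Gamma_X$. Moreover $x(U,p)$ equals $\beta_jv_j$ if $j$ is the unique highest bidder, and zero otherwise. Apply Theorem \ref{thm:main}.
\end{proof}

\section{Unit-Demand Refinement}

A unit-demand buyer who takes $j$ uses no other good, so she can be added or removed without disturbing the rest of the allocation. This turns the moment inequality into an identity. We assume the hypotheses of Theorem \ref{thm:unit}.

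For $0\le r\le|Z|$, an \emph{$r$-allocation} gives each buyer of $Z$ at most one good, gives $j$ to exactly $r$ buyers, and gives each $g\ne j$ to at most $s_g$ buyers. Let $w_Z(r)$ be the maximum total value of an $r$-allocation. The maximizer is almost surely unique. Indeed, two different allocations differ for some buyer, and conditionally on the other buyers the difference of their values has no atoms.

We use duality and integrality for transportation problems \cite{schrijver}, in the following form:
\begin{equation}\label{eq:duality}
W_Z(u)=\max_{0\le r\le|Z|}\big(w_Z(r)-ru\big),\qquad w_Z(r)=\min_{u\in\R}\ \min_{p\in\Pi(u)}\big(L_Z(p)+ru\big).
\end{equation}
An $r$-allocation and a feasible $p$ are both optimal in the second identity if and only if every buyer receives a best option at $p$ and every $g\ne j$ with $p_g>0$ is sold out. In that case we say $p$ \emph{supports} the allocation.

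Suppose $s\le n$. By \eqref{eq:duality}, $\phi_X$ is integer-valued. It equals $s-n\le0$ for very negative $u$ and $s\ge1$ for large $u$. We may thus define
\[
u_+:=\min\{u\in\R:\phi_X(u)\ge1\},\qquad \pi:=\pi_X(u_+),\qquad F_j:=D_j(\pi).
\]
Since $\phi_X\le0$ to the left of $u_+$, this point is both the smallest minimizer of $W_X(u)+(s-1)u$ and the largest minimizer of $W_X(u)+su$ over $\R$.

\begin{lemma}\label{lem:equiv}
Let $Z$ consist of $X$ and $k\ge1$ fresh buyers. Almost surely, the following are equivalent:
\begin{enumerate}
\item Good $j$ is the unique best option of every fresh buyer at $\pi$.
\item Every fresh buyer receives $j$ in the optimal $(s+k-1)$-allocation of $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume the first statement. Since $u_+$ minimizes $W_X(u)+(s-1)u$, the vector $\pi$ supports the optimal $(s-1)$-allocation of $X$. Extend this allocation by giving $j$ to all fresh buyers. The result is still supported by $\pi$, so it is the optimal $(s+k-1)$-allocation of $Z$.

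Assume the second statement, and let $q$ support that allocation. After deleting the fresh buyers, $q$ supports an $(s-1)$-allocation of $X$. Thus $q_j$ minimizes $W_X(u)+(s-1)u$, so $\alpha:=q_j-u_+\ge0$. Also $q$ minimizes $L_X$ on $\Pi(q_j)$, so $q\le\pi_X(q_j)\le\pi+\alpha\one$ by Lemma \ref{lem:absorbing}(1). A fresh buyer with values $v$ has $j$ as a best option at $q$. Therefore, for every $g$,
\[
v_j-\pi_j=v_j-q_j+\alpha\ge\max\{\alpha,\ v_g-q_g+\alpha\}\ge\max\{0,\ v_g-\pi_g\}.
\]
So $j$ is a best option at $\pi$. It is almost surely the only one, because $\pi$ depends only on $X$ and the distribution is tie-free.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unit}]
Suppose first that $s\le n$. The largest minimizer of $W_X(u)+su$ over $u\ge0$ is $\max\{u_+,0\}$, so $\pbar=\pi_X(\max\{u_+,0\})$. If $\pbar_j>0$ then $\pbar=\pi$. In all cases $D_j(\pbar)\le F_j$, by Lemmas \ref{lem:absorbing}(1) and \ref{lem:demand}.

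By symmetry, the recipients of $j$ in the optimal $(s+k-1)$-allocation of $Z$ form a uniformly random set of that size. Lemma \ref{lem:equiv} then gives
\[
\E F_j^k=\binom{s+k-1}{k}\Big/\binom{n+k}{k}=\prod_{i=0}^{k-1}\frac{s+i}{n+1+i}\qquad\text{for all }k\ge1 .
\]
These are the moments of $\mathrm{Beta}(s,n+1-s)$, and moments determine a law on $[0,1]$. This is the law of the $s$th smallest of $n$ independent uniform variables, so $\P(F_j\le z)=\P(\mathrm{Bin}(n,z)\ge s)$ for $z\in[0,1]$. Lemma \ref{lem:chernoff} gives
\[
\P(nF_j<(1-\eps)s)\le e^{-\eps^2s/2},\qquad\P(nF_j>(1+\eps)s)\le e^{-\eps^2s/4},
\]
which proves \eqref{eq:twosided}. If $s>n$, then $j$ cannot be sold out, so $\pbar_j=0$ and \eqref{eq:twosided} holds surely.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:welfare}]
We have $s_g\ge c_g/2\ge4\eps^{-2}\log(2m/\eps)$. So \eqref{eq:twosided} holds for all goods with probability at least $1-\eps$. Condition on such a sample, and let $M_g=nD_g(\pbar)$. Since $3\eps^2c_g\ge2$,
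\[
(1-4\eps)c_g\,\ind(\pbar_g>0)\le M_g\le(1+\eps)\big((1-3\eps)c_g+1\big)\le(1-2\eps)c_g .
\]

Call a buyer's best option at $\pbar$ her favorite. Let $E_i$ be the event that, for every $g$, fewer than $c_g$ of the fresh buyers other than $i$ have favorite $g$. This event is independent of buyer $i$'s values. By Lemma \ref{lem:chernoff}, $\P(E_i)\ge1-\sum_ge^{-2\eps^2c_g}\ge1-\eps$. On $E_i$, all buyers receive their favorites in any arrival order.

Every purchase has nonnegative value, and the value of a favorite is its utility plus its price. The conditional expected welfare is therefore at least
\[
(1-\eps)\Big(n\,\E U(\pbar)+\sum_g\pbar_gM_g\Big)\ge(1-\eps)(1-4\eps)\Big(n\,\E U(\pbar)+\sum_g\pbar_gc_g\Big),
\]
where $\E$ is over a fresh buyer. By weak duality, the last bracket is at least $\E\,\OPT$. Finally $(1-\eps)^2(1-4\eps)\ge1-6\eps$.
\end{proof}

\section{Conclusion}
For gross substitutes buyers, the supply needed to keep sampled Walrasian prices from causing over-demand is governed by the bundle size, and we have determined it up to a constant factor. Our general theorem is one-sided: we control under-demand and welfare only for unit-demand buyers. It would be interesting to do the same for larger bundles with supplies polylogarithmic in $m$. The proof also shows that residual bracketing can work without independent rows, since it is enough for the endpoint to be symmetric in the data.

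\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:dca}
If $v$ is a gross substitutes valuation of bundle size at most $d$, then \eqref{eq:indirect} is a $d$-bounded substitutes buyer, and it equals the usual indirect utility for $p\ge0$. With such valuations and integer supplies, equilibria exist, and their price vectors are exactly the minimizers of $\Gamma_Z$ over $p\ge0$.
\end{lemma}
\begin{proof}
Gross substitutes valuations are $\mathrm M^\natural$-concave \cite{fy}, and restriction to $|S|\le d$ preserves this property. The indirect utility of an $\mathrm M^\natural$-concave function is polyhedral $\mathrm L^\natural$-convex, which is property \eqref{eq:subs} \cite[Chapters 6--8]{murota}. The other properties are immediate from \eqref{eq:indirect}. For existence of equilibria and their characterization, see \cite[Chapter 11]{murota} and \cite{ausubel}.
\end{proof}

We use the Chernoff bound in the following standard form.

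\begin{lemma}\label{lem:chernoff}
Let $T$ be a sum of independent variables in $[0,1]$, and let $c>0$ and $\eps\in(0,1]$. If $\E T\le(1-\eps)c$, then $\P(T\ge c)\le e^{-\eps^2c/2}$. If $\E T\ge(1+\eps)c$, then $\P(T\le c)\le e^{-\eps^2c/4}$.
\end{lemma}

\begin{lemma}\label{lem:compound}
Let $K_1,K_2,\dots$ be i.i.d.\ in $[0,b]$ with mean $\kappa\ge b/4>0$. Let $N$ be an independent Poisson variable with mean $\Lambda=(1+2\eps)s/\kappa$, and let $T=K_1+\dots+K_N$. Then
\[
\P(T<s)>\exp(-18-64\eps^2s/b).
\]
\end{lemma}
\begin{proof}
Let $\P'$ be the law under which $N$ has mean $\Lambda'=\max\{s-\sqrt{sb},0\}/\kappa$. If $\Lambda'=0$, then $\P'(T<s)=1$. Otherwise, under $\P'$, the variable $T$ has mean $s-\sqrt{sb}$ and variance $\Lambda'\E K_1^2\le sb$. Cantelli's inequality then gives $\P'(T<s)\ge1/2$. Moreover
\[
\mathrm{KL}(\P'\|\P)\le\frac{(\Lambda-\Lambda')^2}{\Lambda}\le\frac{(2\eps s+\sqrt{sb})^2}{\kappa s}\le\frac{32\eps^2s}{b}+8 .
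\]
By data processing, $\P'(T<s)\log(1/\P(T<s))\le\mathrm{KL}(\P'\|\P)+\log2$. The claim follows since $16+2\log2<18$.
\end{proof}

\section{Lower Bound Proofs}

\subsection{Construction}
Fix integers $R,b\ge1$ and a positive integer $t\equiv3\pmod4$. Besides $j$, the goods are divided among $R$ \emph{groups}. Each group has $b$ \emph{pools}, and each pool has four goods of supply $(3t-1)/4$. A pool thus holds $3t-1$ units, with fewer than $t$ of each good.

A buyer belongs to one group and has a \emph{kind} $h\in\{0,1,\dots,b\}$. If $G_1,\dots,G_b$ are the pools of her group, her valuation is
\[
v(S)=\sum_{h'\in[b]\setminus\{h\}}4\min\{3,|S\cap G_{h'}|\}+\ind(h\ne0)\max\big\{2\,\ind(S\cap G_h\ne\emptyset),\ \ind(j\in S)\big\}.
\]
She wants three goods from each pool other than her own. If $h\ne0$, she also wants one good from her own pool, with $j$ as a fallback. This is a sum, over disjoint sets of goods, of scaled uniform matroid rank functions and a unit-demand valuation. It therefore satisfies gross substitutes, and its bundle size is at most $3b$.

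Call a sampled buyer \emph{lone} if her kind is nonzero and no other sampled member of her group shares it.

\begin{lemma}\label{lem:gadget}
Let $p$ be any Walrasian price vector of a sample of such buyers.
\begin{enumerate}
\item Suppose $p_j=0$, and some group has exactly $t$ sampled members, none of kind $h\ge1$. Then a buyer of that group and kind has demand $1$ for $j$ at $p$.
\item Suppose no group has more than $t+1$ members, and the groups with $t+1$ members contain fewer than $s_j$ lone buyers in total. Then $p_j=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an equilibrium allocation for $p$.

For part 1, let $C$ be the set of goods in $G_h$ priced below $4$. If $|C|\ge3$, each of the $t$ members takes at least three units from the pool, which exceeds its supply. If $|C|\in\{1,2\}$, each member takes every good in $C$, which again exceeds the supply. So all goods in $G_h$ cost at least $4$. A buyer of kind $h$ takes none of them and strictly gains from $j$.

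For part 2, suppose $p_j>0$, so that $s_j$ buyers hold $j$. Each holder has some kind $h\ge1$ and takes nothing from $G_h$, since otherwise $j$ would be worthless to her. Every good in $G_h$ costs at least $1+p_j$, or she would switch to it. Hence $G_h$ is sold out.

Let her group have $c$ members, of whom $a\ge1$ have kind $h$. At positive prices, members of other kinds take at most three units from $G_h$, members of kind $h$ take at most one, and other buyers take none. Thus
\[
3t-1\le3(c-a)+(a-1).
\]
Since $c\le t+1$, this forces $c=t+1$ and $a=1$. So all $s_j$ holders are lone buyers in groups of size $t+1$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
First let $d\ge3$. Take $b=\lfloor d/3\rfloor\ge d/5$, $t=4(s+b)+3$ and $s_j=s$. All supplies are then at least $s$. A random buyer has a uniform group. Independently, she has each nonzero kind with probability $1/t$, and kind $0$ otherwise.

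The number of lone buyers in a group of size $t+1$ lies in $[0,b]$ and has mean
\[
\kappa=b\,\frac{t+1}{t}\Big(1-\frac1t\Big)^t\ge\frac b4 .
\]
Let $\Lambda=(1+2\eps)s/\kappa$ and $n=\lfloor(\Lambda(t+1)!\,R^t)^{1/(t+1)}\rfloor$. We let $R\to\infty$ with $s,b,t,\eps$ fixed. Then $n\to\infty$, $\lambda:=n/R\to0$, and $R\lambda^{t+1}/(t+1)!\to\Lambda$.

\paragraph{Group sizes.}
Let $N_c$ be the number of groups with exactly $c$ members. For fixed $c$ and $r$, its $r$th factorial moment is
\[
\frac{R!}{(R-r)!}\cdot\frac{n!}{(c!)^r(n-rc)!}\,R^{-rc}\Big(1-\frac rR\Big)^{n-rc}=(1+o(1))\Big(\frac{R\lambda^c}{c!}\Big)^r .
\]
Hence $N_{t+1}$ converges in law to a Poisson variable with mean $\Lambda$. Next, $R\lambda^t/t!\sim(t+1)\Lambda/\lambda\to\infty$, so the cases $r=1,2$ show that $\lambda N_t\to(t+1)\Lambda$ in probability. Finally, some group has more than $t+1$ members with probability at most $R\lambda^{t+2}\to0$.

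\paragraph{The price of $j$.}
Given the groups of the buyers, their kinds are independent. The number of lone buyers in groups of size $t+1$ thus converges in law to the integer-valued variable $T$ of Lemma \ref{lem:compound}. By Lemma \ref{lem:gadget}(2), every Walrasian price vector has $p_j=0$ with probability at least $\P(T<s)-o(1)$.

\paragraph{Fresh demand.}
Let $A$ count the pairs consisting of a group of size $t$ and a nonzero kind absent from it. By the law of large numbers, $A/N_t\to b(1-1/t)^t$ in probability. A fresh buyer matches each such pair with probability $1/(Rt)$. By Lemma \ref{lem:gadget}(1), every Walrasian $p$ with $p_j=0$ therefore satisfies $nD_j(p)\ge\lambda A/t$, and
\[
\frac{\lambda A}{t}\longrightarrow\Lambda\kappa=(1+2\eps)s\quad\text{in probability}.
\]
So the event in the theorem has probability at least $\P(T<s)-o(1)$. The inequality in Lemma \ref{lem:compound} is strict and $b\ge d/5$, so any sufficiently large $R$ works.

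\paragraph{The case $d\le2$.}
Use the single good $j$. A buyer values it at $1$ with probability $(1+2\eps)s/n$, and at $0$ otherwise. If fewer than $s$ sampled buyers value it, its price is $0$ and $nD_j=(1+2\eps)s$. Let $n\to\infty$ and apply Lemma \ref{lem:compound} with $K_i=b=1$. \qed

\subsection{Proof of Proposition \ref{prop:needed}}
For part 1, use the construction with $R=1$, $b=2t$, $n=t$, and kinds uniform on $[b]$. Then $m=8t+1$. The only group has $t$ members, so $p_j=0$ by Lemma \ref{lem:gadget}(2). At least half of the kinds are absent, so Lemma \ref{lem:gadget}(1) gives $nD_j(p)\ge t/2=(m-1)/16$.

For part 2, take $n$ goods of supply one in addition to $j$. Each buyer picks one of them, $g$, uniformly. She has value $1$ for bundles containing both $j$ and $g$, and value $0$ otherwise. The fraction of these goods picked at least once tends to $1-1/e$ in probability, and the fraction picked at most once tends to $2/e$.

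Set $p_g=1$ if $g$ is picked at least twice, and set all other prices to zero. For each picked $g$, give $\{j,g\}$ to one buyer who picked it. Since $1-1/e<0.65$, this is an equilibrium with probability tending to one. A fresh buyer strictly demands $j$ whenever her good was picked at most once. Since $2/e>1.1\cdot0.65$, the claim follows. \qed

\end{document}
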